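\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\algname}[1]{\textnormal{\textsf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{A Short Analysis of Per-Player Local Methods:\\
Convergence via the Mean and Variance\\ of the Increment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multiplayer Federated Learning (MpFL), the players of a game approach an equilibrium by alternating local gradient steps with occasional communication. Balani, Yoon and Loizou~\cite{BYL} proved a unified convergence theorem for four such methods: \algname{PEARL-SGD}, \algname{PEARL-SVRG} and their compressed versions. Their argument imports two lemmas from earlier work, proves three more, and then treats the methods one at a time. We give a self-contained proof in under two pages. It rests on one bound for the second moment of the local increment. For SVRG, the bound follows from a one-line induction along each sample path. For SGD, it follows by tracking the mean and the variance separately. A single calculation then covers all four methods. We obtain the same contraction factors under the same assumptions, with noise terms that are no larger and with one step-size restriction fewer.
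\end{abstract}

\section{Introduction}

Federated learning saves communication by letting clients take several gradient steps between synchronizations. Multiplayer Federated Learning (MpFL), due to Yoon, Choudhury and Loizou~\cite{YCL}, applies this principle to games, where each client has its own objective and the target is an equilibrium. Its basic algorithm is \algname{PEARL-SGD}. Balani, Yoon and Loizou~\cite{BYL} showed that this algorithm tolerates unbiased compression if the players transmit increments of their strategies, and that variance reduction makes its convergence exact.

Their main result has two parts. The master theorem~\cite[Theorem~4.3]{BYL} turns a one-round inequality into a linear rate, and~\cite[Lemma~4.2]{BYL} shows that the four methods satisfy that inequality with explicit constants. The first part is a standard geometric recursion, and nearly all of the work lies in the second. We prove both parts. The recursion is unchanged, and the simplification concerns everything that precedes it.

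The delicate point is to bound how far a local SGD loop travels without losing a constant factor, since such a loss would change the rate. Our observation is that a gradient step cannot increase the variance of a random point and can decrease it only slightly. The first fact controls the variance of the increment. The second, by a subtraction, controls its mean.

\subsection{Main contributions}

\noindent $\diamond$ \textbf{One bound for the local loop.}
Lemma~\ref{lem:local} is our only auxiliary lemma. The only result we import is the textbook cocoercivity of the gradient of a smooth convex function.

\smallskip
\noindent $\diamond$ \textbf{One calculation for four methods.}
We derive the one-round inequality once, with the method entering through three numbers (Lemma~\ref{lem:round}). Together with Theorem~\ref{thm:main}, this recovers Lemma~4.2, Theorem~4.3 and Corollaries~4.4--4.7 of~\cite{BYL} in full, as Appendix~\ref{app:compare} checks.

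\smallskip
\noindent $\diamond$ \textbf{Stronger conclusions.}
Each corollary in~\cite{BYL} imposes two upper bounds on the step-size, and we need only the second (Corollary~\ref{cor:all}). For the SGD methods, a step-size of order $1/\tau$ now gives a neighborhood that vanishes as the number $\tau$ of local steps grows (Corollary~\ref{cor:tau}).

\section{Multiplayer Federated Learning and Per-Player Local Updates}

This section recalls the setting, the algorithm and the assumptions of~\cite{BYL}.

\smallskip
\noindent\textbf{Multiplayer games and equilibrium.}
Player $i\in[n]$ chooses $x^i\in\R^{d_i}$ to minimize $f_i(x^i;x^{-i})$, where $x^{-i}$ lists the other strategies. We write $\vx=(x^1,\dots,x^n)\in\R^D$ for the joint strategy and $\nabla f_i$ for the gradient in $x^i$. The joint gradient operator is
\[
F(\vx)=\bigl(\nabla f_i(x^i;x^{-i})\bigr)_{i\in[n]},
\]
and $\vx_\star$ is an equilibrium, so $F(\vx_\star)=0$. A mini-batch $\xi$ gives an unbiased estimate $\nabla f_{i,\xi}$ of $\nabla f_i$, namely the average of the sampled gradients.

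\smallskip
\noindent\textbf{Generalized \algname{PEARL-SGD}.}
Fix a step-size $\gamma>0$ and an integer $\tau\ge1$. In round $p$, player $i$ starts a local copy at $\widetilde x^i_{\tau p}=x^i_{\tau p}$ and computes
\[
\widetilde x^i_{k+1}=\widetilde x^i_k-\gamma g^i_k,
\qquad k=\tau p,\dots,\tau(p+1)-1,
\]
where $g^i_k$ is a conditionally unbiased estimate of $\nabla f_i(\widetilde x^i_k;x^{-i}_{\tau p})$. The increments are then compressed by $\cQ=(\cQ^1,\dots,\cQ^n)$ and shared:
\begin{equation}\label{eq:alg}
\vx_{\tau(p+1)}=\vx_{\tau p}+\cQ\bigl(\widetilde\vx_{\tau(p+1)}-\vx_{\tau p}\bigr).
\end{equation}
Every mini-batch and every call to the compressor uses fresh randomness, independent of the past.

\subsection{Assumptions for convergence analysis}

\paragraph{Assumptions on the multiplayer game.}
Each condition below is understood to hold for all $i$, $x^i$ and $x^{-i}$.
\begin{description}
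\item[(CVX)] The function $f_i(\cdot\,;x^{-i})$ is convex.
\item[(SM)] The map $\nabla f_i(\cdot\,;x^{-i})$ is $L_i$-Lipschitz.
\item[(BV)] $\E_\xi\|\nabla f_{i,\xi}(x^i;x^{-i})-\nabla f_i(x^i;x^{-i})\|^2\le\sigma_i^2$.
\item[(FS)] $f_i=\frac1{M_i}\sum_{m=1}^{M_i}f_{i,m}$, indices are sampled uniformly, and each $\nabla f_{i,m}(\cdot\,;x^{-i})$ is $L_i$-Lipschitz.
\end{description}

\paragraph{Assumptions on the joint gradient operator and the compressor.}
Here $\mu,\ell>0$ and $\omega\ge0$, and each condition holds for all $\vx,v\in\R^D$.
\begin{description}
\item[(QSM)] $\mu\|\vx-\vx_\star\|^2\le\langle F(\vx),\vx-\vx_\star\rangle$.
\item[(SCO)] $\|F(\vx)\|^2\le\ell\,\langle F(\vx),\vx-\vx_\star\rangle$.
\item[(UC)] $\E\,\cQ(v)=v$ and $\E\|\cQ(v)-v\|^2\le\omega\|v\|^2$.
\end{description}
We put $L=\max_iL_i$, $\sigma^2=\sum_i\sigma_i^2$ and $\kappa=\ell/\mu$. By Cauchy--Schwarz, (QSM) and (SCO) force $\kappa\ge1$.

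\section{The PEARL Variants}

The four methods of~\cite{BYL} use one of two estimators, with or without compression:
\begin{align}
g^i_k&=\nabla f_{i,\xi^i_k}(\widetilde x^i_k;x^{-i}_{\tau p}),\label{eq:sgd}\\
g^i_k&=\nabla f_{i,\xi^i_k}(\widetilde x^i_k;x^{-i}_{\tau p})
-\nabla f_{i,\xi^i_k}(x^i_{\tau p};x^{-i}_{\tau p})
+\nabla f_i(x^i_{\tau p};x^{-i}_{\tau p}).\label{eq:svrg}
\end{align}
The uncompressed methods are the case $\cQ=\mathrm{Id}$, $\omega=0$. The estimator enters our bounds only through the two constants $a$ and $b$ in Table~\ref{tab:methods}.

\begin{table}[ht]
\centering
\caption{The four methods and their constants.}
\label{tab:methods}
\smallskip
\small
\begin{tabular}{llcccc}
\toprule
\textbf{Uncompressed} & \textbf{Compressed} & \textbf{Estimator} & \textbf{Requires} & $a$ & $b$\\
\midrule
\algname{PEARL-SGD} & \algname{C-PEARL-SGD} & \eqref{eq:sgd} & (BV) & $1$ & $\bigl(1+2\gamma L(\tau-1)\bigr)\sigma^2$\\
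\algname{PEARL-SVRG} & \algname{C-PEARL-SVRG} & \eqref{eq:svrg} & (FS) & $2$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The \emph{standing assumptions} for a method are (CVX), (SM), (QSM), (SCO), (UC) and the requirement in its row of the table.

\section{Convergence Guarantees}\label{sec:conv}

We state the one-round inequality, then the lemma that establishes it, and then the resulting rates. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Unified Parametric Assumption}

Let $\E_p$ denote expectation conditional on everything before round $p$.

\begin{assumption}[{\cite[Assumption~4.1]{BYL}}]\label{ass:key}
There are $A_\tau,B_\tau\ge0$ such that in every round $p$, with $P=\langle F(\vx_{\tau p}),\vx_{\tau p}-\vx_\star\rangle$,
\begin{equation}\label{eq:key}
\E_p\|\vx_{\tau(p+1)}-\vx_\star\|^2
\le\|\vx_{\tau p}-\vx_\star\|^2-2\gamma\tau P+\gamma^2\tau^2(A_\tau P+B_\tau).
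\end{equation}
\end{assumption}

\begin{lemma}\label{lem:round}
Consider any method in Table~\ref{tab:methods} under its standing assumptions. If $a\gamma L(\tau-1)\le2$, then Assumption~\ref{ass:key} holds with
\begin{equation}\label{eq:AB}
A_\tau=\ell\bigl(a^2(1+\omega)+2a\beta\bigr),\qquad
B_\tau=\frac b\tau\Bigl(1+\omega+\frac\beta a\Bigr),\qquad
\text{where }\ \beta=\frac{(\tau-1)L}{\tau\sqrt{3\ell\mu}}.
\end{equation}
\end{lemma}

For each method, $A_\tau$ equals the constant in~\cite[Lemma~4.2]{BYL}, $B_\tau$ is no larger than the constant there, and the step-size condition is weaker (Appendix~\ref{app:compare}).

\subsection{Convergence of PEARL Variants}

\begin{theorem}[{\cite[Theorem~4.3]{BYL}}]\label{thm:main}
Let \textup{(QSM)} hold, and let an instance of~\eqref{eq:alg} satisfy Assumption~\ref{ass:key} with $A_\tau\ge\mu$. If $0<\gamma<2/(\tau A_\tau)$ and $\zeta=2-\gamma\tau A_\tau$, then for all $R\ge0$,
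\begin{equation}\label{eq:rate}
\E\|\vx_{\tau R}-\vx_\star\|^2
\le(1-\gamma\tau\mu\zeta)^R\|\vx_0-\vx_\star\|^2+\frac{\gamma\tau B_\tau}{\mu\zeta}.
\end{equation}
\end{theorem}

The step-size condition of the theorem already implies that of the lemma, so one statement covers all four methods.

\begin{corollary}\label{cor:all}
Under its standing assumptions, each method in Table~\ref{tab:methods} satisfies~\eqref{eq:rate} with the constants~\eqref{eq:AB}, for every $0<\gamma<2/(\tau A_\tau)$.
\end{corollary}

Convergence is linear and exact whenever $b=0$. This includes both SVRG methods, and both SGD methods when the gradients are deterministic. With noisy gradients, longer local loops shrink the neighborhood.

\begin{corollary}\label{cor:tau}
Under their standing assumptions, \algname{PEARL-SGD} and \algname{C-PEARL-SGD} with $\gamma=1/(\tau A_\tau)$ satisfy
\[
\E\|\vx_{\tau R}-\vx_\star\|^2
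\le\Bigl(1-\frac\mu{A_\tau}\Bigr)^R\|\vx_0-\vx_\star\|^2+\frac{3\sigma^2}{\tau\ell\mu}.
\]
\end{corollary}

Here $A_\tau\le(1+\omega)\ell+2L\sqrt{\kappa/3}$ for every $\tau$. Hence error $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ rounds of $O(1/\varepsilon)$ local steps each, with constants depending on the problem.

\section{Conclusion}

The convergence theory of the four \algname{PEARL} methods follows from one second-moment bound, one expansion of a square and a geometric series. Any other unbiased local estimator that obeys~\eqref{eq:local}, for some $a>0$ and $b\ge0$, satisfies~\eqref{eq:key} with the constants~\eqref{eq:AB} by the same calculation.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\newpage
\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work and the origin of the ideas we use. Appendix~\ref{app:proofs} contains the complete proof. Appendix~\ref{app:compare} checks that our statements imply those of~\cite{BYL}.

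\section{Related Works}\label{app:related}

\subsection{Local Methods for Multiplayer Games}

\paragraph{Per-player local methods.}
The closest works are~\cite{BYL,YCL}, which together give the only previous proof of these guarantees that we know. Increment sharing, the inequality~\eqref{eq:key} and the treatment of compression as added variance are taken from~\cite{BYL}. From~\cite{YCL} we keep the view of a round as one step of size $\gamma\tau$ plus a drift error, absorbed by Young's inequality. That analysis uses one Young weight for the whole round. Ours grows with the local step index, which leaves only an arithmetic progression to sum. The final geometric recursion is standard~\cite{Gower,Loizou}.

\paragraph{Logarithmically many rounds.}
Zindari et al.~\cite{Zindari} obtain $O(\log(1/\varepsilon))$ rounds for the uncompressed SGD update when the joint operator is strongly monotone and Lipschitz. Yoon and Loizou~\cite{Prox} obtain this order in MpFL with a proximal method. Corollary~\ref{cor:tau} gives it for plain local SGD under (QSM) and (SCO), with compression allowed.

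\subsection{Drift Bounds in Federated Optimization}

\paragraph{Nonexpansiveness and variance reduction.}
Bounding client drift through the nonexpansiveness of a gradient step is well established, for example in the analyses of SCAFFOLD~\cite{Scaffold} and FedLin~\cite{FedLin}. The estimator~\eqref{eq:svrg} is that of Johnson and Zhang~\cite{JZ}, and its effect on local drift is exploited in~\cite{Mime}.

\paragraph{Mean and variance of the local iterate.}
The bound $\Var v_t\le t\gamma^2\sigma^2$ below is the familiar consensus estimate for local SGD on identical data~\cite{KMR,Woodworth}. Studying the mean of the iterate apart from its variance is also not new: \cite{GYM,Wang} compare that mean with the trajectory of noiseless gradient descent. The step we have not seen elsewhere is~\eqref{eq:mean}, which bounds the mean directly by the variance lost in one step and needs no comparison trajectory.

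\section{Missing proofs from Section~\ref{sec:conv}}\label{app:proofs}

In Sections~\ref{app:local} and~\ref{app:round} we fix a round $p$, condition on the past, and write $\E$ for $\E_p$. Abbreviate
\[
\vx=\vx_{\tau p},\quad e=\vx-\vx_\star,\quad F=F(\vx),\quad
v_t=\widetilde\vx_{\tau p+t}-\vx,\quad g_t=(g^i_{\tau p+t})_{i\in[n]}.
\]
Let $G$ be the gradient of the convex function $v\mapsto\sum_if_i(x^i+v^i;x^{-i})$. Then $G$ is $L$-Lipschitz, $G(0)=F$, and the local loop reads
\begin{equation}\label{eq:loop}
v_0=0,\qquad v_{t+1}=v_t-\gamma g_t,\qquad \E[g_t\mid v_t]=G(v_t).
\end{equation}
For a random vector $X$ with an independent copy $X'$, we write
\[
\Var X=\E\|X\|^2-\|\E X\|^2=\tfrac12\,\E\|X-X'\|^2.
\]

\subsection{Auxiliary Bound for the Local Loop}\label{app:local}

\begin{lemma}\label{lem:local}
Under the hypotheses of Lemma~\ref{lem:round}, for $1\le t\le\tau$,
\begin{equation}\label{eq:local}
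\E\|v_t\|^2\le\gamma^2\bigl(a^2t^2\|F\|^2+tb\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{SVRG.} Here $\gamma L(\tau-1)\le1$, and (FS) gives $\|g_s-F\|\le L\|v_s\|$ for every mini-batch. If $\|v_s\|\le2\gamma s\|F\|$ for all $s<t$, then
\[
\|v_t\|\le\gamma\sum_{s=0}^{t-1}(1+2\gamma Ls)\|F\|
=\gamma t\bigl(1+\gamma L(t-1)\bigr)\|F\|\le2\gamma t\|F\|.
\]
By induction from $v_0=0$, this holds on every sample path, and~\eqref{eq:local} follows.

\smallskip
\textbf{SGD.} We have $\E v_1=-\gamma F$ and $\Var v_1\le\gamma^2\sigma^2$, which settles $\tau=1$. Let $\tau\ge2$, so that $\gamma L\le2$. Put $T(v)=v-\gamma(G(v)-F)$, and note that $T(0)=0$. For any $v,w$, with $\delta=G(v)-G(w)$,
\[
\|v-w\|^2-\|T(v)-T(w)\|^2=2\gamma\langle\delta,v-w\rangle-\gamma^2\|\delta\|^2
\ \in\ \bigl[\,0,\ 2\gamma L\|v-w\|^2\,\bigr].
\]
The upper bound holds because $G$ is $L$-Lipschitz. The lower bound follows from $\gamma L\le2$ and the cocoercivity inequality $\|\delta\|^2\le L\langle\delta,v-w\rangle$, valid for every $L$-Lipschitz gradient of a convex function on $\R^D$~\cite[Theorem~2.1.5]{Nesterov}.

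Take expectations with $(v,w)=(v_t,0)$, and then with $(v,w)=(v_t,v_t')$ for an independent copy $v_t'$. This gives
\[
\E\|T(v_t)\|^2\le\E\|v_t\|^2,\qquad
(1-2\gamma L)\Var v_t\le\Var T(v_t)\le\Var v_t .
\]
Subtracting the variance from the second moment,
\begin{equation}\label{eq:mean}
\|\E T(v_t)\|^2\le\|\E v_t\|^2+2\gamma L\Var v_t .
\end{equation}

Now $v_{t+1}=T(v_t)-\gamma F-\gamma(g_t-G(v_t))$, and the last term has mean zero given $v_t$. By (BV),
\[
\Var v_{t+1}\le\Var T(v_t)+\gamma^2\sigma^2\le\Var v_t+\gamma^2\sigma^2,
\qquad\text{so}\qquad \Var v_t\le t\gamma^2\sigma^2 .
\]
The mean satisfies $\E v_{t+1}=\E T(v_t)-\gamma F$. For $t\ge1$, Young's inequality $\frac{\|y+z\|^2}{t+1}\le\frac{\|y\|^2}t+\|z\|^2$, together with~\eqref{eq:mean} and the variance bound, gives
\[
\frac{\|\E v_{t+1}\|^2}{t+1}\le\frac{\|\E v_t\|^2}{t}+2\gamma^3L\sigma^2+\gamma^2\|F\|^2 .
\]
Summing from $\E v_1=-\gamma F$ and adding the variance, we conclude that
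\[
\E\|v_t\|^2\le\gamma^2t^2\|F\|^2+\gamma^2t\bigl(1+2\gamma L(t-1)\bigr)\sigma^2
\le\gamma^2\bigl(t^2\|F\|^2+tb\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
By~\eqref{eq:loop}, $\E v_\tau=-\gamma\tau F-\gamma\sum_{t=1}^{\tau-1}\E[G(v_t)-G(0)]$. The error after the round is $e+\cQ(v_\tau)$, and $P=\langle F,e\rangle$. Using (UC) and then the Lipschitz bound on $G$,
\begin{align}
\E\|e+\cQ(v_\tau)\|^2
&\le\|e\|^2+2\langle e,\E v_\tau\rangle+(1+\omega)\E\|v_\tau\|^2\notag\\
&\le\|e\|^2-2\gamma\tau P+\gamma L\sum_{t=1}^{\tau-1}2\|e\|\,\E\|v_t\|+(1+\omega)\E\|v_\tau\|^2.
\label{eq:expand}
\end{align}
By (QSM), $\|e\|^2\le P/\mu$. By Lemma~\ref{lem:local} and (SCO), $\E\|v_t\|^2\le\gamma^2(a^2t^2\ell P+tb)$. Young's inequality with weight $\lambda_t=a\gamma t\sqrt{3\ell\mu}$ therefore gives
\[
2\|e\|\,\E\|v_t\|\le\lambda_t\|e\|^2+\frac{\E\|v_t\|^2}{\lambda_t}
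\le\frac{\gamma}{\sqrt{3\ell\mu}}\Bigl(4a\ell Pt+\frac ba\Bigr).
\]
Since $\sum_{t=1}^{\tau-1}t=\tau(\tau-1)/2$, the last two terms of~\eqref{eq:expand} add up to at most
\[
\gamma^2\tau^2\left[\beta\Bigl(2a\ell P+\frac b{a\tau}\Bigr)
+(1+\omega)\Bigl(a^2\ell P+\frac b\tau\Bigr)\right]
=\gamma^2\tau^2(A_\tau P+B_\tau).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=1-\gamma\tau\mu\zeta$. We have $\rho<1$ because $\zeta>0$, and $\rho\ge(1-\gamma\tau\mu)^2\ge0$ because $A_\tau\ge\mu$. The coefficient of $P$ in~\eqref{eq:key} is $-\gamma\tau\zeta<0$, so (QSM) gives
\[
\E_p\|\vx_{\tau(p+1)}-\vx_\star\|^2\le\rho\,\|\vx_{\tau p}-\vx_\star\|^2+\gamma^2\tau^2B_\tau .
\]
Take total expectations, iterate, and use $\sum_{j\ge0}\rho^j=1/(\gamma\tau\mu\zeta)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:all} and~\ref{cor:tau}]
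The constants~\eqref{eq:AB} satisfy $A_\tau\ge\ell\ge\mu$ and
\[
\gamma\tau A_\tau\ge2a\gamma\tau\ell\beta=2a\gamma L(\tau-1)\sqrt{\kappa/3}\ge a\gamma L(\tau-1).
\]
Thus $\gamma\tau A_\tau<2$ lets us apply both Lemma~\ref{lem:round} and Theorem~\ref{thm:main}, which proves Corollary~\ref{cor:all}. If $a=1$ and $\gamma\tau A_\tau=1$, then $\zeta=1$, and the same display gives $b\le3\sigma^2$. The last term of~\eqref{eq:rate} is then $B_\tau/(\mu A_\tau)\le b/(\tau\ell\mu)$, which proves Corollary~\ref{cor:tau}.
\end{proof}

\section{Comparison with the Original Guarantees}\label{app:compare}

This section is not needed for the results above. It matches them with the statements of~\cite{BYL}, where our $L$ is written $L_{\max}$.

\paragraph{Step-sizes.}
Lemma~4.2 of~\cite{BYL} assumes $\gamma\le1/(\ell\tau+2(\tau-1)L\sqrt\kappa)$ for the SGD methods and $\gamma\le1/(2L\tau)$ for the SVRG methods. In both cases $a\gamma L(\tau-1)\le1$, so our Lemma~\ref{lem:round} applies.

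\paragraph{Contraction factors.}
Since $\ell\beta=\frac{\tau-1}\tau L\sqrt{\kappa/3}$, the values of $A_\tau$ in~\eqref{eq:AB} for $a=1$ and $a=2$ are
\[
\ell+\frac{2(\tau-1)}\tau L\sqrt{\frac\kappa3}+\omega\ell
\qquad\text{and}\qquad
4\ell+\frac{4(\tau-1)}\tau L\sqrt{\frac\kappa3}+4\omega\ell .
\]
These are exactly $A_\tau^{\mathrm{GD}}+\omega\ell$ and $A_\tau^{\mathrm{VR}}+4\omega\ell$ in the notation of~\cite{BYL}.

\paragraph{Noise terms.}
For the SVRG methods, $B_\tau=0$ in both papers. For the SGD methods, put $\theta=\gamma L(\tau-1)$. Our constant and that of~\cite{BYL} are, respectively,
\begin{align*}
B_\tau&=\frac{\sigma^2}\tau\Bigl[(1+2\theta)+\beta(1+2\theta)+\omega(1+2\theta)\Bigr],\\
B_\tau^{\mathrm{GD}}+\omega U_\tau
&=\frac{\sigma^2}\tau\Bigl[(1+4\tau\theta)+\tfrac32\beta(1+4\gamma\tau^2L)+\omega\bigl(1+2(\tau+1)\theta\bigr)\Bigr].
\end{align*}
The first is at most the second, term by term. Both~\eqref{eq:key} and~\eqref{eq:rate} remain true when $B_\tau$ is increased. Hence Lemma~\ref{lem:round} implies~\cite[Lemma~4.2]{BYL}, and Corollary~\ref{cor:all} implies~\cite[Corollaries~4.4--4.7]{BYL}.

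The gain comes from the local bound. The estimate that~\cite{BYL} imports from~\cite[Lemma~C.2]{YCL} has the noise factor $1+2\gamma L(t-1)(t+1)$, where the proof of Lemma~\ref{lem:local} gives $1+2\gamma L(t-1)$. If $\sigma,L>0$ and $\gamma$ is of order $1/\tau$, then $B_\tau^{\mathrm{GD}}\ge4\theta\sigma^2$ stays bounded away from zero as $\tau\to\infty$, while our $B_\tau$ is $O(1/\tau)$.

\end{document}
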